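# Planning Domain Model Acquisition without Action Names or Parameters: Exact Learning from Random Play and Chosen Start States

Claude

*Autonomous unpublished manuscript*

## Abstract

Balyo et al. (2024) learn STRIPS action schemas from state traces that contain action names but no parameters, and propose dropping the names as well. We solve this problem for a learner that knows the predicates and types, may choose arbitrary start states, and watches a player who tries ground actions uniformly at random. The learner sees only states.

For every typed STRIPS domain with positive preconditions, our algorithm finds, with high probability, a lifted model with exactly the same state changes for any number of objects. The model may use inequality constraints. The running time is polynomial when the predicate arity and the number $k$ of parameters per schema are fixed. If delete effects are preconditions and the domain is free of simple redundancies, the algorithm recovers the original schemas themselves.

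Both frequencies and adaptivity matter. With successor sets in place of frequencies, exponentially many start states are needed. For untyped domains of the latter kind with $m$ schemas and $p$ predicates, where $m$, $k\ge2$ and the arity bound (at least two) are fixed, adaptive learning takes $O(p^2\log p)$ steps. With start states fixed in advance, $p^{\log_2 m+\Theta(k)}$ steps are necessary and sufficient.

## 1 Introduction

A domain-independent planner can be used only after somebody has described the actions of the domain, usually as lifted STRIPS schemas. Writing these schemas takes expertise. Domain model acquisition tries to derive them from observed behaviour instead.

Most acquisition methods read traces in which each step carries the name and the parameters of an action. Such annotations already reveal part of the model. Balyo et al. (2024) observe that the logs of a computer game provide full states, but often not the parameters. Their algorithm L1 needs only action names. Its schemas explain the traces, yet they may have missing or superfluous preconditions, missing effects and wrong types. The paper ends by proposing to learn from states alone. This raises two questions: do states alone determine the correct model, and can it be found efficiently?

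In this paper, we answer both questions for a learner with access to a simulator. The learner sets a start state, which need not be reachable in normal play. A blind player then tries a random ground action, and the state stays the same if the attempt fails. Our results are as follows.

- Every STRIPS domain with positive preconditions can be learned up to equivalence, in polynomial time for fixed action and predicate arities (Theorem 3). Parameters may share an object or occur only in preconditions. Actions may add true facts and delete false ones. Under three syntactic conditions, the output is the reference domain itself.
- The same holds for ordinary random walks over applicable actions, if the number of applicable actions is logged, or if the schemas are connected and there are no nullary predicates (Theorem 4).
- A learner that sees only sets of successors needs exponentially many start states. Even with counterexamples to its models, it faces a problem as hard as learning DNF formulas (Theorems 1 and 2).
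- For logs of random play planned in advance, we determine the exponent of the required log length up to a constant factor, for untyped reduced domains whose delete effects are preconditions (Theorems 5 and 6). The lower bound already applies to a single schema, where names are of no help.

The main obstacle is that even exact frequencies do not always determine the actions. We show that they do determine a short list containing all true ground actions. Linear programming then selects a sublist that keeps all true actions and contains only actions that are correct in every state.

## 2 Preliminaries

We are given a hierarchy of types $(\mathcal T,\le)$ and a set $\mathcal P$ of $p$ typed predicates of arity at most $r$. An *object set* $O$ is a finite set of typed objects. As usual in many-sorted logic, we assume that for each type $t$ it contains an object of type $t$ or of a subtype. A map into $O$ is *type-respecting* if it sends each element to an object of the same type or of a subtype. A *state* is any set of facts over $O$.

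An *action schema* $a$ has typed parameters and three sets of atoms over them, $\mathit{pre}(a)$, $\mathit{add}(a)$ and $\mathit{del}(a)$. A *domain* $\mathcal A$ is a finite set of schemas. We write $m$ and $k\ge1$ for upper bounds on the number of schemas and on the number of parameters per schema. Schemas are compared up to renaming.

A type-respecting substitution $\sigma$, not necessarily injective, turns the three sets of $a$ into a *ground action* $(P,A,D)$. It is applicable in $S$ if $P\subseteq S$, and it then leads to $(S\setminus D)\cup A$. The triple $(P,A\setminus P,D\setminus A)$ behaves identically. We denote this triple by $a\sigma$ and call it a *grounding* of $a$. A triple is *normal* if $A\cap(P\cup D)=\emptyset$, and *nontrivial* if $A\cup D\neq\emptyset$. Groundings are normal. A grounding is *generic* if $\sigma$ is injective and preserves types exactly.

A *transition* of $\mathcal A$ is a pair of states $S\ne S'$ such that some grounding leads from $S$ to $S'$. Two domains are *equivalent* if they have the same transitions over every object set. Equivalent domains solve the same problems, with the same optimal plan lengths.

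The following conditions are not needed for learning up to equivalence, but they allow stronger conclusions. A domain is

- *reduced* if every schema has an effect, uses each of its parameters in some atom, and satisfies $\mathit{add}\cap(\mathit{pre}\cup\mathit{del})=\emptyset$;
- *guarded* if every schema satisfies $\mathit{del}\subseteq\mathit{pre}$;
- *irredundant* if no generic grounding of one schema is a grounding of another.

We also call a ground action guarded if $D\subseteq P$.

## 3 Related Work

The first group of related methods observes complete ground actions. SAM (Juba, Le, and Stern 2021) learns safe lifted models from such traces. Verma, Marpally, and Srivastava (2021) learn by posing queries to an agent whose action names and parameter lists are known.

The second group observes action names but not all parameters. Bonet and Geffner (2020) use complete labelled state graphs. L1 (Balyo et al. 2024) uses SAT solving, and DIAS (Reiter, Gebler, and Geffner 2026) uses gradient descent. Neither L1 nor DIAS guarantees an equivalent model, and Reiter et al. report that L1 cannot handle parameters that occur only in preconditions. SYNTH (Jansen, Gösgens, and Geffner 2025) and its extension to hidden predicates (Gösgens, Jansen, and Geffner 2026) are correct on sufficiently rich traces. They require well-formed effects and stratified preconditions that determine the hidden effect arguments from the observed ones.

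The third group uses no action information. Suárez-Hernández et al. (2020) synthesise STRIPS actions that explain given states, and Andersen et al. (2024) compress given transitions into graph transformation rules. We know of no earlier polynomial-time guarantee of equivalence for lifted STRIPS in this group. Apart from Verma et al., all these methods are passive, and several allow negative preconditions. Our learner sees less than the first two groups, but has more control over the simulator.

Our proofs borrow from other fields. Enciso, Erban, and Kim (2020) identify reaction networks from transition rates, and Beimel et al. (2000) learn sums of products as weighted automata. We use the reconstruction of sparse coverage functions (Chakrabarty and Huang 2012) and the basis construction of Tzeng (1992), reproving the forms we need. Recovering the most general structure first follows Lovász (1967). Section 5 adapts the halving argument of Wigderson and Yehudayoff (2012) and the parity twist of Cai, Fürer, and Immerman (1992).

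## 4 Domain Model Acquisition

### 4.1 Task

The learner knows $\mathcal T$, $\mathcal P$ and $k$. It chooses an object set and a start state, and receives a sequence of states. It must output a domain equivalent to the hidden domain $\mathcal A$. We consider two ways of producing the sequence.

A *blind player* has, for each object set, a hidden list of ground actions of $\mathcal A$ in which each occurs at least once. Repetitions express the player's preferences. In each step the player picks an entry uniformly at random and executes it if it is applicable. Otherwise the state is repeated in the trace.

A *random walk* picks uniformly among the applicable pairs $(a,\sigma)$, and stops if there are none.

Our algorithm uses one object set $O^*$, which has $k$ objects of each type. Let $F$ be its set of facts and $N=|F|\le p|O^*|^r$. The learner knows an upper bound $Q$ on the length of the player's list for $O^*$. If each ground action is listed once, $Q=m|O^*|^k$ suffices.

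Let $\mathcal G$ be the set of nontrivial groundings of $\mathcal A$ over $O^*$, and let $w(\alpha)>0$ be the probability of picking $\alpha\in\mathcal G$. Put $\chi_\alpha(S,S')=1$ if $\alpha$ is applicable in $S$ and leads to $S'$, and $0$ otherwise. For $S\neq S'$, the probability of the step from $S$ to $S'$ is

$$\mu(S,S')=\sum_{\alpha\in\mathcal G}w(\alpha)\,\chi_\alpha(S,S').\tag{1}$$

A *probe* at $S$ returns all nonzero values $\mu(S,S')$ with $S'\neq S$.

Probes can be implemented by sampling. There are at most $Q+1$ possible next states, and their probabilities are fractions with denominator at most $Q$. Distinct such fractions differ by at least $Q^{-2}$. By Hoeffding's inequality, $O(Q^4\log(Q/\delta'))$ steps from $S$, followed by rounding, give all probabilities exactly with probability $1-\delta'$.

### 4.2 Complexity

L1 reduces its input to a set of transitions. We first show that discarding the frequencies in this way makes our task hard. The first construction is Angluin's (1988) example for monotone DNF.

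**Theorem 1.** *Suppose a learner sees, for start states of its choice, the set of successors and any number of random walks. To succeed with probability $1/2$ on all reduced, guarded and irredundant domains with $2n+1$ nullary predicates and $n+1$ schemas, it needs at least $2^{n-1}-1$ start states.*

*Proof.* The facts are $u_1,v_1,\dots,u_n,v_n$ and $\mathit{done}$. The only effect of each action is to add $\mathit{done}$. For each $i$ there is an action with precondition $\{u_i,v_i\}$. One further action has a precondition $Z$ containing exactly one fact from each pair. The $2^n$ choices of $Z$ give pairwise inequivalent domains.

All applicable actions lead from $S$ to $S\cup\{\mathit{done}\}$. Hence the further action affects the observations only if $S\setminus\{\mathit{done}\}=Z$. Fix the learner's random choices and run it, with $q$ start states, on the domain without this action. The start states and the output single out at most $q+1$ values of $Z$. For every other $Z$, the run is the same and it fails. So for a random $Z$ the success probability is at most $(q+1)/2^n$. ∎

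One might hope that demonstrations help. An *equivalence query* submits a domain and, unless it is equivalent to $\mathcal A$, returns a transition belonging to exactly one of the two.

**Theorem 2.** *If reduced domains with nullary predicates can be learned in polynomial time from successor sets and equivalence queries, then DNF formulas can be learned in polynomial time from membership and equivalence queries.*

*Proof.* Let $\varphi$ be a DNF formula in $n$ variables, and use the same facts as above. An assignment $x$ is encoded by the state $S_x$ consisting of $u_i$ for $x_i=1$ and $v_i$ for $x_i=0$. Every action adds $\mathit{done}$. For each $i$ there are two known actions: one requires $u_i$ and $v_i$, and the other has no precondition and deletes both. For each term of $\varphi$ there is a hidden action requiring the facts that encode its literals.

Hidden actions can lead only from $S$ to $S\cup\{\mathit{done}\}$. If $S$ contains both or neither of some pair, a known action also leads there. Otherwise $S$ encodes an assignment. So one membership query to $\varphi$ yields the successor set of $S$.

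A normal ground action $(P,A,D)$ leads from $S_x$ to $S_x\cup\{\mathit{done}\}$ exactly if $\mathit{done}\in A$, $P\cup(A\setminus\{\mathit{done}\})\subseteq S_x$ and $D\cap S_x=\emptyset$. This condition is false or a conjunction of literals in $x$. A submitted domain therefore defines a DNF formula, which we submit as a hypothesis for $\varphi$. If it is correct, we stop. A counterexample $x$ gives the counterexample $(S_x,S_x\cup\{\mathit{done}\})$ to the domain. ∎

Such a DNF learner is ruled out under cryptographic assumptions (Angluin and Kharitonov 1995; Daniely and Vardi 2021).

### 4.3 Algorithm

The frequencies of blind play remove both obstacles, and no counterexamples are needed.

**Theorem 3.** *Let $\mathcal A$ be any domain with at most $k$ parameters per schema, played by a blind player whose list for $O^*$ has length at most $Q$. There is an algorithm that observes $O(N^2Q^7\log(NQ/\delta))$ steps from adaptively chosen start states and runs in time polynomial in $N$, $Q$, $|O^*|^k$ and $\log(1/\delta)$. With probability at least $1-\delta$, it outputs:*

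*(a) in general, an equivalent domain whose schemas require their parameters to be distinct;*

*(b) if $\mathcal A$ is known to be reduced, an equivalent domain without such constraints that contains every schema of $\mathcal A$;*

*(c) if $\mathcal A$ is known to be reduced, guarded and irredundant, the domain $\mathcal A$ itself.*

If each ground action is listed once and $k$ and $r$ are fixed, the running time is thus polynomial in the numbers of schemas, predicates and types.

**Example.** Guardedness cannot be dropped from (c). Consider two domains of two actions each, written as triples $(P,A,D)$:

$$\big\{(\emptyset,\{g\},\emptyset),\ (\{f\},\{g\},\{f\})\big\}\qquad\text{and}\qquad\big\{(\{f\},\{g\},\emptyset),\ (\emptyset,\{g\},\{f\})\big\}.$$

In both, if $f$ is false, one action adds $g$ and the other fails. If $f$ is true, one action adds $g$, and the other adds $g$ and deletes $f$. When each action is listed once, no experiment tells the domains apart.

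So we cannot in general identify the true actions one by one. We proceed in three stages instead: we list candidate ground actions, select the correct ones, and lift them.

For later use, we describe the first two stages relative to a state $U\subseteq F$ such that $P\cup D\subseteq U$ for all $(P,A,D)\in\mathcal G$. They probe only subsets of $U$. They rely only on (1), with positive rational weights and $|\mathcal G|\le Q$. For Theorem 3, take $U=F$.

#### Candidate Preconditions and Effects

**Lemma 1.** *With $O(N^2Q)$ probes and in polynomial time, we can compute a set $\mathcal C\supseteq\mathcal G$ of $O(NQ^3)$ nontrivial normal ground actions, each with $P\cup D\subseteq U$.*

*Proof.* For a fact $f$ and a set $X\subseteq U\setminus\{f\}$, define

$$\phi_f^+(X)=\sum_{S'\ni f}\mu(X,S')=\sum_{(P,A,D)\in\mathcal G,\ f\in A}w(P,A,D)\,[P\subseteq X].$$

For $f\in U$, also define

$$\phi_f^-(X)=\sum_{S'\not\ni f}\mu(X\cup\{f\},S')=\sum_{(P,A,D)\in\mathcal G,\ f\in D}w(P,A,D)\,[P\setminus\{f\}\subseteq X].$$

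The second equalities hold because the actions are normal. Each value costs one probe. Each function has the form $\sum_M c_M[M\subseteq X]$ with at most $Q$ terms, all with $c_M>0$.

We recover the terms of such a function one at a time. Subtract the terms already found. If the remainder is zero at $X=U\setminus\{f\}$, no term is left. Otherwise go once through the elements of $X$, and remove each element whose removal keeps the remainder positive. By monotonicity, the final $X$ is an inclusion-minimal set $M$ among the remaining terms, and the remainder there equals $c_M$. This takes $O(NQ)$ probes per function.

The candidate preconditions are the sets $M$ found for the functions $\phi_f^+$, and the sets $M$ and $M\cup\{f\}$ for the functions $\phi_f^-$. There are at most $3NQ$ of them. Every member of $\mathcal G$ has an effect, so its precondition is among them.

The candidate delete sets are $\emptyset$ and the sets $U\setminus S'$ with $\mu(U,S')>0$. For each candidate precondition $P$, the candidate add sets are $\emptyset$ and the sets $S'\setminus P$ with $\mu(P,S')>0$. An action $(P,A,D)\in\mathcal G$ removes exactly $D$ from the state $U$ and adds exactly $A$ to the state $P$. So we let $\mathcal C$ consist of all nontrivial normal combinations, of which there are at most $3NQ(Q+1)^2$. ∎

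#### Selecting Sound Actions

A ground action is *sound* if each of its transitions is a transition of $\mathcal A$. When $U\ne F$, this refers only to transitions from subsets of $U$. Many candidates are unsound, because they combine parts of different actions. Soundness concerns exponentially many states, but polynomially many equations suffice to certify it.

Let $v(S,S')=(\chi_\alpha(S,S'))_{\alpha\in\mathcal C}\in\mathbb Q^{\mathcal C}$. Call a pair $(S,S')$ *admissible* if $S\subseteq U$ and $S\neq S'$.

**Lemma 2.** *In polynomial time, we can compute a set $\mathcal B$ of at most $2N|\mathcal C|$ admissible pairs whose vectors span the vectors of all admissible pairs.*

*Proof.* Write a pair $(S,S')$ as a word with one letter from $\{00,01,10,11\}$ per fact, giving its value before and after. For facts outside $U$, only $00$ and $01$ are allowed. A ground action constrains each letter separately. Hence $v(S,S')$ is a coordinatewise product of $N$ vectors, each depending on one fact and its letter. Define the vector of a prefix as the corresponding partial product.

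Fix a fact $f$ and an allowed letter $01$ or $10$ for it, and order the facts with $f$ first. Let $B_1$ contain only this one-letter prefix. Given $B_i$, extend its members by every allowed letter, and let $B_{i+1}$ be a subset of these extensions whose vectors form a basis of their span.

Coordinatewise multiplication by a fixed vector is linear. By induction, the vectors of $B_i$ therefore span the vectors of all prefixes of length $i$ that start with the fixed letter. Also $|B_N|\le|\mathcal C|$. Every admissible pair changes some fact, so we take $\mathcal B$ to be the union of the sets $B_N$ over the at most $2N$ initial choices. ∎

We probe the first state of each pair in $\mathcal B$ and consider the system

$$x\ge0,\qquad\sum_{\alpha\in\mathcal C}x_\alpha\,\chi_\alpha(S,S')=\mu(S,S')\quad\text{for all }(S,S')\in\mathcal B.\tag{2}$$

Let $\mathcal K$ be the set of candidates $\alpha$ such that $x_\alpha>0$ in some solution. It is computed with one linear program per candidate.

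**Lemma 3.** *We have $\mathcal G\subseteq\mathcal K$, and every member of $\mathcal K$ is sound.*

*Proof.* Since $\mathcal G\subseteq\mathcal C$, the vector $w$, extended by zeros, solves (2). This gives the inclusion.

Let $x$ be any solution. Then $x-w$ is orthogonal to the vectors of $\mathcal B$, and hence to the vectors of all admissible pairs. So the equation in (2) holds for every admissible pair. If $x_\alpha>0$ and $\chi_\alpha(S,S')=1$, nonnegativity gives $\mu(S,S')\ge x_\alpha>0$. Thus $(S,S')$ is a transition of $\mathcal A$. ∎

**Lemma 4.** *For distinct nontrivial, normal and guarded ground actions with preconditions in $U$, the functions $\chi_\alpha$ on admissible pairs are linearly independent.*

*Proof.* Suppose that a nonzero linear combination vanishes. Among the actions with nonzero coefficient, choose $\alpha=(P,A,D)$ with $P$ minimal under inclusion. Evaluate the combination at the admissible pair $(P,(P\setminus D)\cup A)$. An action that contributes has its precondition contained in $P$, and hence equal to $P$. Its add set is $A$ because it is normal, and its delete set is $D$ because it is also guarded. So only $\alpha$ contributes, a contradiction. ∎

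If $\mathcal A$ is known to be guarded, we remove all unguarded candidates from $\mathcal C$ beforehand. By Lemma 4, $w$ is then the only solution of (2), and $\mathcal K=\mathcal G$.

#### Parameters and Argument Types

From now on $U=F$. It remains to pass from $O^*$ to arbitrary object sets. This needs an argument. A sound action may be imitated by different true actions in different states, and these may use objects that a smaller problem does not have.

**Lemma 5.** *Let $\alpha=(P,A,D)$ be a sound normal ground action over $O^*$. Let $\theta$ be an injective type-respecting map from the objects of $\alpha$ to an object set $O$. Then the image of $\alpha$ under $\theta$ is sound over $O$.*

*Proof.* Extend $\theta$ to a type-respecting map $\rho:O^*\to O$, and apply $\rho$ to facts in the obvious way. It is injective on $P\cup A\cup D$. Suppose the image of $\alpha$ leads from $S$ to $S'\neq S$. Then $S\cap S'=S\setminus\rho D$. Define two states over $O^*$:

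$$R=\rho^{-1}(S\cap S')\cup\{f\in D:\rho f\in S\},\qquad R'=\rho^{-1}(S\cap S')\cup A.$$

Each $f\in P$ has $\rho f\in S$, and either $f\in D$ or $\rho f\notin\rho D$. So $P\subseteq R$. No fact of $D$ lies in $\rho^{-1}(S\cap S')$, so $\alpha$ leads from $R$ to $R'$. Moreover,

$$\rho R\subseteq S,\qquad\rho R'\subseteq S',\qquad S\setminus S'\subseteq\rho(R\setminus R'),\qquad S'\setminus S\subseteq\rho(R'\setminus R).$$

In particular, $R\ne R'$. By soundness, some $a\in\mathcal A$ with some substitution $\sigma$ leads from $R$ to $R'$. Let $P_1,A_1,D_1$ be the images of its three sets under $\sigma$, before normalisation. The four inclusions give

$$\rho P_1\subseteq S,\qquad\rho A_1\subseteq S',\qquad S\setminus S'\subseteq\rho D_1,\qquad S'\setminus S\subseteq\rho A_1.$$

Finally, if $f\in D_1$ and $\rho f\in S\cap S'$, then $f\in R'$, which forces $f\in A_1$. Together these facts give $(S\setminus\rho D_1)\cup\rho A_1=S'$. So $a$ with the substitution $\rho\circ\sigma$ leads from $S$ to $S'$. ∎

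*Proof of Theorem 3.* Computing $\mathcal K$ takes $O(N^2Q^3)$ probes. The sampling bound of Section 4.1 and a union bound give the stated number of steps.

For $\alpha\in\mathcal K$ with at most $k$ objects, let $\langle\alpha\rangle$ be the schema obtained by replacing each object with a parameter of the same type. We use one observation repeatedly. Since $O^*$ has $k$ objects of each type, every grounding over any $O$ of a schema with at most $k$ parameters is an injective, type-preserving copy of a grounding of that schema over $O^*$.

(a) Output all the schemas $\langle\alpha\rangle$, with distinct parameters required. Their groundings are sound by Lemmas 3 and 5. By the observation and $\mathcal G\subseteq\mathcal K$, they include every nontrivial grounding of $\mathcal A$.

(b) Output, without constraints, those $\langle\alpha\rangle$ whose nontrivial groundings over $O^*$ all lie in $\mathcal K$. By the observation and Lemma 5, their groundings over any $O$ are sound. Each $a\in\mathcal A$ is reduced, so it equals $\langle\alpha\rangle$ for a generic grounding $\alpha\in\mathcal G$. Hence $a$ is in the output.

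(c) Here $\mathcal K=\mathcal G$. Define the *rank* of a ground action as the sum, over its objects $o$, of the number of types $t\le\mathit{type}(o)$. Among the groundings of a reduced schema, exactly the generic ones have maximum rank. Repeat the following while possible: among the members of $\mathcal K$ that are not groundings of a schema already output, take an $\alpha$ of maximum rank and output $\langle\alpha\rangle$.

Suppose all schemas output so far belong to $\mathcal A$. Then $\alpha$ is a grounding of some $a\in\mathcal A$ not yet output. By irredundancy, the generic groundings of $a$ are still available. So $\alpha$ is generic and $\langle\alpha\rangle=a$. For the same reason, the loop cannot stop while a schema of $\mathcal A$ is missing. ∎

### 4.4 Other Kinds of Traces

#### Random Walks

Call a schema *connected* if its parameters form a connected graph when two parameters are joined whenever they share an atom of $\mathit{pre}\cup\mathit{add}$. The usual schemas of Hanoi, Transport and Visitall are connected.

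**Theorem 4.** *Conclusions (a)–(c) of Theorem 3 can be obtained from random walks with adaptively chosen start states, in time polynomial in $N$, $m$, $(2|O^*|)^k$ and $\log(1/\delta)$, in either of the following cases.*

*(i) The trace also records the number of applicable pairs $(a,\sigma)$ in each state.*

*(ii) All schemas are connected and there are no nullary predicates. Here the trace may omit steps that change nothing.*

*Proof.* Let $n(S,S')$ be the number of pairs $(a,\sigma)$ leading from $S$ to $S'$. Any fixed positive multiple of $n$ has the form (1), so it suffices to implement probes for such a multiple. We use at most $2|O^*|$ objects. All step probabilities are then fractions with denominator at most $m(2|O^*|)^k$, and they can be found exactly by sampling. In case (i), multiplying them by the recorded number gives $n$.

In case (ii), let $O^\circ$ be a disjoint copy of $O^*$. If $\mathcal G$ is nonempty, there is a transition over $O^\circ$ from a state with at most one false fact. We try these $N+1$ states and fix one transition $(R,R')$. If there is none, we output the empty domain.

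To probe a state $S$ over $O^*$, start from $S\cup R$ over $O^*\cup O^\circ$. Suppose an applicable pair $(a,\sigma)$ uses objects from both parts. By connectedness, some precondition or add effect becomes a fact with objects from both parts. No such fact holds in $S\cup R$, so it is added and appears in the successor.

Consequently, for $S'\ne S$ over $O^*$, exactly $n(S,S')$ pairs lead to $S'\cup R$, and exactly $n(R,R')$ pairs lead to $S\cup R'$. The ratio of the two probabilities is $n(S,S')/n(R,R')$, and its denominator does not depend on $S$. ∎

Neither condition in (ii) can simply be dropped. Theorem 1 shows this for nullary predicates. For connectedness, make all predicates in its proof unary and give each atom its own parameter. The walk then reveals only whether some schema is applicable, and the same argument applies.

#### Erasing Facts from Logged States

A simulator may reject states that violate mutual exclusions. For a guarded domain and a blind player, take any logged state $U$, over any object set, and let $N$ and $Q$ refer to that object set. Let $\mathcal G$ consist of the nontrivial groundings applicable in $U$. Lemmas 1–4 recover exactly these ground actions, with their full preconditions and effects, in time polynomial in $N$ and $Q$. Only subsets of $U$ are probed, and these satisfy every mutual exclusion that $U$ satisfies.

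#### Noise

Suppose each fact of the observed successor is flipped independently with a fixed, known probability $\eta<1/2$. De, Saks, and Tang (2016) show that, under such noise, a distribution on $\{0,1\}^N$ with support size $s$ can be estimated to within $\varepsilon$ at every point in time polynomial in $N$, $s$ and $1/\varepsilon$. Taking $s=Q+1$ and $\varepsilon=1/(3Q^2)$ implements a probe. So Theorem 3 remains true, with larger polynomial bounds.

## 5 Limitations of Learning from Logs

Our algorithm chooses start states in response to what it has seen. We now ask how long a log must be if it is recorded beforehand. A learner is *non-adaptive* if it fixes all object sets, start states and trace lengths, possibly at random, before seeing any data.

In this section there is only one type. The player is the *uniform player*, who picks a schema uniformly, then picks each argument uniformly and independently, and tries the result. On $k$ objects, this is a blind player with $Q=mk^k$.

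Regard $k$, $m$ and $r$ as fixed. Theorem 3 then needs $O(p^2\log p)$ steps. If executed actions are logged with names and parameters, $O(p\log p)$ non-adaptive steps suffice for reduced domains, using the states with at most one false fact. Hiding the parameters makes non-adaptive learning much more expensive.

**Theorem 5.** *Let $k\ge2$, and let $\mathcal P$ consist of one nullary and $p-1$ binary predicates. Suppose a non-adaptive learner watching the uniform player outputs an equivalent domain with probability at least $2/3$, for every reduced, guarded and irredundant domain with at most $m$ schemas of at most $k$ parameters. Then its number of steps is at least*

$$\frac13\binom{p-1}{\lfloor\log_2m\rfloor+\lfloor k/2\rfloor}.$$

*Proof.* Let $h=\lfloor k/2\rfloor$ and $j=h+\lfloor\log_2m\rfloor$. Take a set $T=\{q_1,\dots,q_j\}$ of binary predicates, listed in a fixed order. For $z\in\{0,1\}^j$, define a schema $a_z$ with parameters $x_{i,b}$ for $1\le i\le h$ and $b\in\{0,1\}$, where $x_{h+1,b}$ means $x_{1,b}$. Its only effect is to add the nullary fact. Its preconditions are:

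- all atoms over its parameters whose predicate is binary and outside $T$;
- for $i\le h$, the two atoms $q_i(x_{i,b},x_{i+1,b\oplus z_i})$ with $b\in\{0,1\}$;
- for $i>h$, all $q_i$-atoms over its parameters if $z_i=1$, and none otherwise.

For $2\le i\le h$, exchanging $x_{i,0}$ and $x_{i,1}$ flips $z_{i-1}$ and $z_i$. So, up to renaming, $a_z$ depends only on $(z_{h+1},\dots,z_j)$ and on the parity of $z$. For $c\in\{0,1\}$, let $\mathcal A_T^c$ contain one schema of parity $c$ for each value of $(z_{h+1},\dots,z_j)$. This domain has at most $m$ schemas and is reduced and guarded. It is irredundant because its schemas use different sets of predicates.

The domains $\mathcal A_T^0$ and $\mathcal A_T^1$ are not equivalent. To see this, read the precondition of $a_{10\dots0}$ as a state $S$. Then $\mathcal A_T^1$ has a transition from $S$. Since $S$ has no $q_i$-facts for $i>h$, the only schema of $\mathcal A_T^0$ that could apply is $a_{0\dots0}$. It needs a closed walk with labels $q_1,\dots,q_h$. But in $S$, every walk with these labels leads from some $x_{1,b}$ to $x_{1,1-b}$.

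Uniform substitutions are invariant under renaming parameters. A step in $\mathcal A_T^c$ is therefore distributed as follows: pick $\sigma$ uniformly, pick $z$ uniformly among the strings of parity $c$, and try $a_z\sigma$. Let $B$ be the set of binary predicates that have a false fact on the objects in the range of $\sigma$.

If $B\not\subseteq T$, the attempt fails for every $z$. If some $q_i\in T$ is outside $B$, applicability does not depend on $z_i$, and flipping $z_i$ exchanges the two parities. So, given $\sigma$, the success probability is the same for $c=0$ and $c=1$ unless $B=T$.

Binary facts never change, and the learner is non-adaptive. Hence the distribution of $B$ in each step depends on neither $T$ nor $c$. If the log has at most $n$ steps, there is a $T$ for which the expected number of steps with $B=T$ is at most $n/\binom{p-1}{j}$. For this $T$, couple the two experiments so that they use the same substitutions and have the same outcome whenever $B\ne T$. The logs then differ with probability at most $n/\binom{p-1}{j}$. To succeed with probability $2/3$ on two inequivalent domains, the learner needs this to be at least $1/3$. ∎

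For $m=1$, action names carry no information. So $\Omega(p^{\lfloor k/2\rfloor})$ steps are needed even with the input format of L1. The exponent in Theorem 5 is right up to the constant in front of $k$.

**Theorem 6.** *Fix $k$, $m$ and $r$, and let $d=\lfloor\log_2m\rfloor+\lfloor3k/2\rfloor+1$. There is a non-adaptive learner that watches the uniform player for $O(p^d\log p)$ steps and, with probability at least $2/3$, recovers any given reduced and guarded domain with at most $m$ schemas of at most $k$ parameters. Its running time is polynomial in the length of the log.*

*Proof.* Use $k$ objects. For every set $T$ of at most $d$ predicates, probe all states in which every fact with a predicate outside $T$ is true. These are $O(p^d)$ probes, fixed in advance, and $O(\log p)$ steps per probe make all of them exact with probability $2/3$.

Pad all schemas with unused parameters so that their parameters are $x_1,\dots,x_k$. This does not affect the player. Write $b\cong b'$ if two schemas differ by a permutation of the parameters. Let $a|_T$ be $a$ with all atoms removed whose predicates lie outside $T$. For a schema $b$ over $T$ that has an effect, let $\nu_T(b)$ be the fraction of schemas $a\in\mathcal A$ with $a|_T\cong b$.

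*Computing $\nu_T$ for $|T|\le d$.* In the states probed for $T$, all preconditions outside $T$ hold. So the facts over $T$ change exactly as under the uniform player for the schemas $a|_T$. By Lemma 4, a linear system of constant size gives the weight of each of their nontrivial groundings.

Take such a grounding $\alpha$ with the most objects. If $\alpha=(a|_T)\sigma$, then $\sigma$ is injective on the parameters used by $a|_T$, since otherwise a generic grounding would have more objects. Hence $a|_T\cong\langle\alpha\rangle$, and the weight of $\alpha$ equals $\nu_T(\langle\alpha\rangle)\cdot\Pr_\sigma[\langle\alpha\rangle\sigma=\alpha]$. This determines $\nu_T(\langle\alpha\rangle)$. Subtract the contribution of these schemas from all weights and repeat.

*Recovering a schema.* Every schema has an effect, so we can start with a single predicate $T$ and a schema $b$ with $\nu_T(b)>0$. An *extension* of $b$ to a predicate $q\notin T$ is a schema $b'$ over $T\cup\{q\}$ with $b'|_T=b$ and $\nu_{T\cup\{q\}}(b')>0$. Here equality is literal, without renaming. Every $q\notin T$ admits an extension. While some $q$ admits two different extensions $b'$ and $b''$, add $q$ to $T$ and replace $b$ by whichever of the two has the smaller value of $\nu$, breaking ties arbitrarily.

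In this process, neither $\nu_T(b)$ nor the automorphism group of $b$ ever grows. There are two kinds of steps.

- If $b'\not\cong b''$, they count disjoint sets of schemas, so $\nu_T(b)$ is at least halved. Since it stays at least $1/m$, this happens at most $\lfloor\log_2m\rfloor$ times.
- If $b'\cong b''$, a permutation taking $b'$ to $b''$ is an automorphism of $b$ but of neither extension. So the group becomes strictly smaller. The longest subgroup chain in the symmetric group on $k$ points has length $\lceil3k/2\rceil-s(k)-1$, where $s(k)$ is the number of ones in the binary expansion of $k$ (Cameron, Solomon, and Turull 1989). So this happens at most $\lfloor3k/2\rfloor-1$ times.

Thus $|T|\le d-1$ throughout, and all values of $\nu$ that we need are available.

At the end, each $q\notin T$ admits exactly one extension. Take any $a\in\mathcal A$ with $a|_T\cong b$, and rename its parameters so that $a|_T=b$. Then $a|_{T\cup\{q\}}$ is the unique extension to $q$. So $a$ is the union of $b$ and these extensions, and its share of $\mathcal A$ is $\nu_T(b)$. Output $a$, subtract its contribution from all the functions $\nu$, and repeat with the remaining schemas until these functions vanish. ∎

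## 6 Conclusion

We have shown that a learner who chooses start states and watches blind random play needs no information about the actions taken. For fixed arities, every STRIPS domain with positive preconditions can be learned up to equivalence in polynomial time, and reduced, guarded, irredundant domains can be recovered exactly. Replacing frequencies by successor sets makes the task exponentially hard. Without adaptivity, the exponent of the log length grows linearly with the number of hidden parameters.

These results are theoretical, and we have not optimised the polynomial bounds. Three questions remain open. The first is whether polynomial time is possible for blind players with arbitrary real probabilities, since our probes rely on rounding to fractions with small denominators. The second is the exact coefficient of $k$ in Theorems 5 and 6. The third is which classes of conditional effects can be learned in the same way.
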